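# A forbidden-minor dichotomy for the minimum $s-t$ cut problem with budget constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the topology of a directed graph governs the minimum $s-t$ cut problem with budget constraints, and obtain a dichotomy over all minor-closed classes of underlying graphs. Suppose that the class excludes an apex graph. Then the dominant of the feasible cuts has an extended formulation of size polynomial in the size of the graph and in $\prod_h(b_h+1)$, where the $b_h$ are the budgets. The problem is solvable in time polynomial in this product and the input length. With one budget, it has a fully polynomial-time approximation scheme that never exceeds the budget. Suppose instead that the class contains all apex graphs. Then, already for one budget bounded by the number $n$ of nodes, extended formulations may need $n^{\Omega(\sqrt{\log n})}$ inequalities, and neither algorithm exists unless FPT = W[1]. The same algorithmic dichotomy holds for directed network flow interdiction.

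**Keywords** Minimum $s-t$ cut · Budget constraints · Extended formulations · Graph minors · Network interdiction

**Mathematics Subject Classification** 90C27 · 90C57 · 05C83

## 1 Introduction

Let $G=(V,A)$ be a directed graph with a source $s$, a sink $t$ and cost functions $c^1,\dots,c^k:A\to\mathbb Z_+$, where $k\ge2$. An *$s-t$ cut* is a node set $C$ with $s\in C$ and $t\notin C$. Its cost $c^h(C)$ is the total $c^h$-cost of the set $\delta^+(C)$ of arcs leaving $C$. Given $b_1,\dots,b_{k-1}\in\mathbb Z_+$, the cut is *feasible* if $c^h(C)\le b_h$ for all $h<k$. The *budgeted minimum $s-t$ cut problem* (BMCP) asks for a feasible cut minimizing $c^k$.

The problem models the containment of a spreading hazard with limited resources [11]. For $k=2$ it is also essentially equivalent to *network flow interdiction* [4]. There, every arc has a capacity and a removal cost, and arcs are removed within a budget so as to minimize the maximum $s-t$ flow.

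Aissi and Mahjoub [1] trace the difficulty of the BMCP to the topology of the graph, the cost coefficients and the budgets. They characterize when its natural relaxation has fractional minimal vertices, and they propose looking for further valid inequalities. We determine the minor-closed topologies on which this search can be completed with a formulation of pseudo-polynomial size, for all costs and budgets.

Let $d^C\in\{0,1\}^A$ be the incidence vector of $\delta^+(C)$. We consider the polyhedron
$$\mathcal D(G,c,b)=\operatorname{conv}\{d^C: C\text{ feasible}\}+\mathbb R^A_+ .$$
An *extended formulation* of it is a linear system whose solution set projects onto it. The *size* of the formulation is its number of inequalities. We write $|G|=|V|+|A|$ and $B=\prod_{h<k}(b_h+1)$. Parallel arcs are allowed, and minors always refer to the underlying simple undirected graph. An *apex graph* is a graph that becomes planar after one node is deleted.

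### 1.1 Related work

Papadimitriou and Yannakakis [15] proved that the BMCP is strongly NP-hard for $k=2$. Chestnut and Zenklusen [4] gave an $O(n)$-approximation for undirected graphs and related the problem to densest subgraphs. If every arc has positive $c^1$-cost, the case $k=2$ is fixed-parameter tractable in $b_1$ by flow augmentation [13]. Our hard instances have many arcs of zero $c^1$-cost.

The closest results concern planar graphs. Phillips [17] gave a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS) for planar flow interdiction, by following a cycle in the dual graph. Zenklusen [18] treated directed planar networks and node removals. He also reduced the planar densest subgraph problem to interdiction with many sources and sinks. We know of no earlier classification for minor-closed classes.

Several of our tools come from elsewhere. Recording the homology of a partial solution is an established technique for cuts on surfaces [3, 16]. The passage from dynamic programs to linear programs is due to Martin, Rardin and Campbell [14]. We use the structure theorem of Dvořák and Thomas [8], of which [6] is an earlier variant, and a treewidth bound of Eppstein [9]. Graph minors were applied to potential problems with side constraints in [2], under a bounded-subdeterminant assumption that we do not make.

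### 1.2 Our contributions

Let $\mathcal G$ be a minor-closed class. Theorems 1 and 2 and Corollary 1 show that, for the BMCP on digraphs with underlying graph in $\mathcal G$, the following are equivalent.

1. Some apex graph does not belong to $\mathcal G$.
2. $\mathcal D(G,c,b)$ always has an extended formulation of size polynomial in $|G|$ and $B$.

This equivalence is unconditional. If FPT $\ne$ W[1], each of the following is equivalent to them as well.

3. The BMCP is solvable in time polynomial in $B$ and the input length.
4. The BMCP with $k=2$ has an FPTAS.

The tractable classes include all graphs of bounded genus. They also include graphs built from surfaces with vortices and clique-sums, for which no dual graph is available. The degrees of the polynomials depend on $\mathcal G$.

The main step is a structural statement that does not involve costs. In a graph excluding a fixed apex minor, every cut can be assembled, two parts at a time, so that the parts take only polynomially many values modulo potential differences. The list of values is the same for all cuts.

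The lower bounds hold even if $G-t$ is planar. They use the orientation of the arcs, and the algorithmic ones need one criterion with large coefficients written in binary.

### 1.3 Organization

Section 2 proves the structural statement and derives the formulation and the algorithms. Section 3 gives the lower bounds on apex graphs.

## 2 Structural properties of cuts without an apex minor

The relaxation studied in [1] has a potential $p_v$ for each node. It minimizes $c^k\cdot d$ subject to
$$d_{uv}\ge p_u-p_v,\quad d_{uv}\ge 0,\quad p_s=1,\quad p_t=0,\quad c^h\cdot d\le b_h\ \ (h<k).$$
Its integrality gap is unbounded, since the budgets hold only on average over the level sets of $p$. We will keep the potentials, but impose the budgets on each cut while it is being assembled.

Let $U=(W,E)$ be a simple undirected graph. A *dart* is an ordered pair $(u,v)$ with $uv\in E$. We work with rational functions $y$ on the darts that satisfy $y(v,u)=-y(u,v)$. For $p\in\mathbb Q^W$, the *tension* $\nabla p$ is given by $\nabla p(u,v)=p_u-p_v$. For $I\subseteq E$, let $\nabla_Ip$ agree with $\nabla p$ on $I$ and vanish elsewhere.

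**Definition 1** The *class* $[y]$ is the coset of $y$ modulo tensions. It is stored as the list of sums of $y$ along the fundamental cycles of a fixed spanning forest.

**Definition 2** A *hierarchy* on a finite set is a rooted binary tree whose leaves are the elements of the set. A *member* of the hierarchy is the set of leaves below one tree node.

*Example 1* In a connected plane graph, a class is determined by its sums around the faces. A minimal cut $C$ corresponds to a dual cycle. If $I$ is a subpath of that cycle, then $\nabla_I\mathbf 1_C$ has nonzero sum around at most two faces. Adding the edges in cyclic order therefore visits only classes from a fixed list of quadratic size. This is the principle behind the planar algorithms [17, 18].

The main result of this section is the following.

**Theorem 1** *Fix an apex graph $H$. For every $H$-minor-free instance of the BMCP, $\mathcal D(G,c,b)$ has an extended formulation of size $|G|^{O(1)}B^2$, where the exponent depends only on $H$. In time polynomial in $B$ and the input length, one can construct this formulation, and find an optimal cut or report that none is feasible.*

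It rests on a generalization of Example 1.

**Proposition 1** *Fix an apex graph $H$. Given an $H$-minor-free graph, one can compute in polynomial time a supergraph $U=(W,E)$ and a set $\Sigma$ of classes with the following property. For every $C\subseteq W$, there is a hierarchy on $E$ such that $[\nabla_I\mathbf 1_C]\in\Sigma$ for all its members $I$.*

We prove the proposition through three lemmas, starting from a known decomposition. A graph $F$ is *strongly $g$-almost-embeddable* if there is a set $Z$ of at most $g$ nodes such that $F-Z=F_0\cup F_1\cup\dots\cup F_r$, with $r\le g$, and the following hold.

- $F_0$ is embedded in a surface of Euler genus at most $g$.
- The *vortices* $F_1,\dots,F_r$ are node-disjoint. There are disjoint closed discs, one per vortex, whose interiors avoid $F_0$.
- The $i$th disc meets $F_0$ exactly in the common nodes $x_1,\dots,x_l$ of $F_0$ and $F_i$, in this cyclic order. The vortex $F_i$ has a path decomposition $(X_1,\dots,X_l)$ of width at most $g$ with $x_j\in X_j$.
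- Every neighbor of a node of $Z$ lies in $Z$ or in a vortex.

We call the sets of a tree decomposition its *parts*. The *torso* of a part is the graph it induces, with its intersections with adjacent parts completed to cliques.

**Structure theorem** (Dvořák and Thomas [8]; see also [7]) *For every apex graph $H$ there is a $g$ such that every $H$-minor-free graph has a tree decomposition whose torsos are strongly $g$-almost-embeddable. The decomposition and the embeddings can be found in polynomial time.*

The last sentence is needed only for our running-time claims. We first put the torsos in a more convenient form.

**Definition 3** A *$\gamma$-piece* is a graph $F$ with the following data:

- a simplicial triangulation $T$ of a connected compact surface $S$, of Euler genus at most $\gamma$ and with between $1$ and $\gamma$ boundary cycles;
- a map $\pi:V(T)\to V(F)$ and a set $Z\subseteq V(F)$;
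- for each boundary edge $e$ of $T$, a *bag* $X_e\subseteq V(F)$ of size at most $\gamma$.

Writing $R$ for the union of the bags, we require:

- (P1) $Z\cup\pi(e)\subseteq X_e$ for every boundary edge $e$.
- (P2) For $v\in R\setminus Z$, the boundary edges whose bags contain $v$ form a path or a cycle.
- (P3) $\pi$ is injective on each edge, and each node outside $Z$ has at most one preimage. The nodes outside $R$ are exactly the images of the interior vertices of $T$.
- (P4) Two nodes are adjacent in $F$ if and only if they are the image of an edge of $T$ or lie in a common bag.

The piece is *normal* if every 3-cycle of $T$ on interior vertices bounds a triangle of $T$.

**Lemma 1** *There is a $\gamma$, depending only on $H$, for which the following holds. Given an $H$-minor-free graph, one can compute in polynomial time a supergraph $U$ and a tree decomposition of $U$ in which every part induces a normal $\gamma$-piece and adjacent parts intersect in cliques.*

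*Proof* Take the decomposition of the structure theorem and add the torso edges. Adding further nodes and edges inside one part does not affect the other parts, because the intersections are already cliques.

Consider one torso. We may assume it has a nonempty vortex, by adding one that consists of a new node, and we discard empty vortices. Delete the interiors of the discs. On each disc boundary, join $x_j$ to $x_{j+1}$ (indices modulo $l$) by a path with two new inner nodes. Give the three edges of this path the bag consisting of $X_j$, $X_{j+1}$, $Z$ and the two new nodes. Make every bag a clique.

Next, extend the embedded graph to a simplicial triangulation without subdividing edges. To do so, add paths until all faces are discs, and fill each face with a ring of new nodes and a new central node. This gives a piece in which $\pi$ is the inclusion.

Suppose that a 3-cycle $\tau$ on interior vertices bounds no triangle. Cut $S$ along $\tau$, letting the copies of a vertex keep its image under $\pi$.

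*Case 1: the surface stays connected.* Its Euler genus drops, and one or two boundary cycles appear. Add $\pi(\tau)$ to $Z$ and to all bags, and give the new boundary edges the enlarged set $Z$ as their bag. Make the bags cliques.

*Case 2: the surface splits into $S_1$ and $S_2$.* Let $W_i$ consist of the images of the vertices of $S_i$ and the nodes in the bags of its old boundary edges. By (P4), every edge of $F$ lies inside $W_1$ or inside $W_2$.

- If both sides contain old boundary, then $W_1\cap W_2=Z\cup\pi(\tau)$ by (P2) and (P3). Use this set as the bag of all new boundary edges, and make it a clique.
- If $S_2$ contains no old boundary, then $W_1\cap W_2=\pi(\tau)$. Close the new hole of $S_1$ with a triangle. On $S_2$, take $Z=\emptyset$ and give the three boundary edges the bag $\pi(\tau)$.

In both situations $W_1$ and $W_2$ induce pieces, with no greater genus and no more boundary cycles than before. Every clique of $F$ lies in one of them, so we can replace the part by two adjacent parts.

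Each step decreases the total number of offending 3-cycles, so there are polynomially many steps. Case 1 occurs at most $g$ times in the history of any piece. Each occurrence adds at most two boundary cycles, and at most three nodes to $Z$ and to each bag. Case 2 creates only bags of size at most $|Z|+3$. Hence all parameters remain bounded. □

For the next two lemmas, fix a normal $\gamma$-piece $F$. All implicit constants depend only on $\gamma$.

The graph $F-Z$ is the union of a graph of bounded genus and a graph of pathwidth at most $2\gamma$. Thus $V(F)$ has an ordering in which each node has $O(1)$ later neighbors. Consequently, cliques have size $O(1)$, and each node is the first node of $O(1)$ cliques.

A clique disjoint from $R$ is contained in the image of a triangle. Indeed, it comes from a clique on interior vertices of $T$, and normality applies to its 3-cycles. It cannot have four nodes, since their four triangles would force $S$ to be a sphere.

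We now define *cells*. There is one cell $\varphi$ for each triangle of $T$, for each boundary edge $e$, and for each nonempty clique $K$ of $F$. Its node set $V_\varphi$ is, respectively, the image of the triangle, the bag $X_e$, or $K$.

A *link* $(\varphi,\psi,uv)$ consists of two cells and two nodes that they share. We use the following links.

- (L1) Two triangles sharing an edge $e$, with the pair $\pi(e)$.
- (L2) A boundary edge $e$ and its triangle, with the pair $\pi(e)$.
- (L3) Two consecutive boundary edges $e,e'$, with each pair in $X_e\cap X_{e'}$.
- (L4) For each clique $K$ with first node $v$ and each $u\in K\setminus\{v\}$, one link $(K,\psi,uv)$. Here $\psi$ is a triangle or boundary edge with $u,v\in V_\psi$, which exists by (P4). If $K\cap R=\emptyset$, we use the same triangle for all $u$.

Every cell is in $O(1)$ links.

A *labeling* $\xi$ assigns to each cell $\varphi$ a function $\xi_\varphi:V_\varphi\to\mathbb Q$, taken modulo constants. The *defect* of $\xi$ on a link $(\varphi,\psi,uv)$ is
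$$\big(\xi_\varphi(u)-\xi_\varphi(v)\big)-\big(\xi_\psi(u)-\xi_\psi(v)\big).$$
Let $M_1$ be the space of labelings with no nonzero defect. Let $M_0\subseteq M_1$ be the space of labelings obtained by restricting a single potential $p\in\mathbb Q^{V(F)}$ to all cells.

**Lemma 2** $\dim M_1-\dim M_0=O(1)$.

*Proof* Let $\xi\in M_1$. By (L1), the triangle cells define an antisymmetric function on the edges of $T$ that sums to zero around every triangle. The first Betti number of $S$ is at most $2\gamma$. So, after imposing at most $2\gamma$ linear conditions on $\xi$, this function is the tension of some $q:V(T)\to\mathbb Q$. The function $q$ is unique up to a constant.

For each triangle or boundary edge $\varphi$, choose the representative of $\xi_\varphi$ with $\xi_\varphi(\pi(x))=q(x)$ at all its vertices $x$. For boundary edges this is possible by (L2).

Consecutive boundary edges share a vertex. By (L3), their functions therefore agree on the whole intersection of their bags. By (P2), each node of $R\setminus Z$ receives a single value from the bags. Each node of $Z$ receives one value per boundary cycle, and at most $\gamma^2$ further linear conditions make these values equal.

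Under these conditions, the triangles and boundary edges carry restrictions of one potential. By (L4), so do the clique cells, modulo constants. Hence $\xi\in M_0$. □

Form a multigraph on $V(F)$ with an edge $uv$ for each cell $\varphi$ and each pair $u,v\in V_\varphi$. Give this edge the value $\xi_\varphi(u)-\xi_\varphi(v)$ in the direction from $u$ to $v$. A labeling lies in $M_0$ exactly when its sums along the fundamental cycles of this multigraph vanish. By Lemma 2, Gaussian elimination selects $O(1)$ of these sums whose common kernel within $M_1$ is $M_0$.

The *signature* of $\xi$ is the list of all its defects and of the selected sums. Two labelings have the same signature if and only if their difference lies in $M_0$.

For a node set $C$ and a set $\mathcal Y$ of cells, let $\xi^{C,\mathcal Y}$ be the restriction of $\mathbf 1_C$ on the cells of $\mathcal Y$, and zero on the other cells.

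**Lemma 3** *One can compute in polynomial time a list of signatures with the following property. For every $C\subseteq V(F)$, there is a hierarchy on the cells such that the list contains the signature of $\xi^{C,\mathcal Y}$ for each member $\mathcal Y$.*

*Proof* The defects of $\xi^{C,\mathcal Y}$ lie in $\{0,\pm1\}$. Its selected sums are integers of absolute value at most $|V(F)|$. It therefore suffices to find a hierarchy whose members have $O(1)$ nonzero defects, since all such signatures can be listed.

Call a link $(\varphi,\psi,uv)$ *active* if exactly one of $u,v$ lies in $C$. Let $J$ be the graph on the cells formed by the active links. A nonzero defect requires an active link with exactly one of its cells in $\mathcal Y$.

**Claim 1** *$J$ has treewidth $O(1)$.*

*Proof of Claim 1:* Discard the clique cells disjoint from $R$, each of which has at most one neighbor. Discard also the $O(1)$ clique cells whose first node lies in $Z$. It suffices to bound the treewidth of the remaining graph $J'$.

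Call a vertex of $T$ *near* if its distance in $T$ from the boundary is at most one. Cap each boundary cycle with a disc containing a new vertex, called a *hub*. Define a graph $Q$ whose vertices are the triangles, the boundary edges, the near vertices and the hubs. Join

- two triangles if they have an active link;
- each boundary edge to its triangle and to its two ends;
- each near vertex to all triangles containing it;
- each hub to all vertices of its boundary cycle.

Apart from the edges at the hubs, $Q$ can be drawn along the barycentric subdivision of $T$. So $Q$ embeds in the capped surface.

A triangle has zero or two edges with exactly one end mapped into $C$. Hence a triangle with no near vertex has degree at most two in $Q$. Delete or suppress all such triangles. Every remaining vertex is within distance four of a hub, so every remaining component has diameter at most $9\gamma$. Graphs of bounded Euler genus and bounded diameter have bounded treewidth [9]. Restoring the vertices of degree at most two shows that $Q$ has bounded treewidth.

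We assign a connected vertex set of $Q$ to each cell of $J'$.

- A triangle receives itself.
- A boundary edge receives itself and its two ends.
- A clique with first node $v\in R\setminus Z$ receives all boundary edges whose bags contain $v$, together with their ends. This set is connected by (P2).
- A clique with first node $v\notin R$ receives the preimage of $v$. This vertex is near, by (P3) and (P4), because the clique meets $R$.

The sets of linked cells in $J'$ intersect or are joined by an edge of $Q$. This is immediate for (L1)–(L3). For a link $(K,\psi,uv)$ of type (L4), a boundary edge $\psi$ belongs to the set of $K$. A triangle $\psi$ contains the preimage of $v$, which is near and belongs to the set of $K$.

Each vertex of $Q$ lies in $O(1)$ of the assigned sets. In a tree decomposition of $Q$, replace every vertex by the cells whose sets contain it. The result is a tree decomposition of $J'$ of bounded width. □

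Take a rooted binary tree decomposition of $J$ of bounded width in which every cell has its own leaf whose part contains it. These leaves define a hierarchy on the cells. Let $\mathcal Y$ be the member below a tree node. Every edge of $J$ with exactly one end in $\mathcal Y$ has an end in the part of that node. Since every cell is in $O(1)$ links, only $O(1)$ active links leave $\mathcal Y$. □

*Proof of Proposition 1* Take $U$ from Lemma 1 and root its decomposition. Assign each edge to the highest part containing both its ends. For a tree node $x$, let $E_x$ be the set of edges assigned to $x$ or to a descendant. Let $K_x$ be the intersection of the part of $x$ with the part of its parent, and let $K_x=\emptyset$ at the root.

Say that $I\subseteq E$ *hangs on* a node set $K$ if every node outside $K$ that meets an edge of $I$ meets only edges of $I$. Suppose this holds and $p$ vanishes on $K$. Then $\nabla_Ip$ is the tension of the function that equals $p$ on the ends of $I$ and is zero elsewhere. It follows that, for every $p$,
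$$[\nabla_Ip]=\theta_I(p|_K), \tag{1}$$
where $\theta_I$ is a linear map that vanishes on constant functions. Note that $E_x$ hangs on $K_x$.

Fix $x$ and let $F$ be its piece. Partition $E_x$ into *items*: the single edges assigned to $x$, and the nonempty sets $E_{x'}$ for the children $x'$ of $x$. Allot each item to a nonempty clique of $F$ on which it hangs. Order the items allotted to a clique $K$, and let $E_{x,K}$ be their union.

Each of these items, and each union of an initial segment of them, is a set $I$ that hangs on $K$. For all such $I$, put into $\Sigma$ the $O(1)$ values of $\theta_I$ on $0/1$ functions.

For a labeling $\xi$ of $F$, define
$$\Theta(\xi)=\sum_K\theta_{E_{x,K}}(\xi_K),$$
where the sum runs over the clique cells. By (1),
$$\Theta(\xi^{C,\mathcal Y})=[\nabla_I\mathbf 1_C]\quad\text{for } I=\bigcup_{K\in\mathcal Y}E_{x,K}. \tag{2}$$

The value $\Theta(\xi)$ is determined by the signature of $\xi$ together with the component $\xi_{K_x}$, which is omitted if $K_x=\emptyset$. To see this, take two labelings that agree on these data. Their difference comes from a potential $p$ that is constant on $K_x$. Its image under $\Theta$ is $[\nabla_{E_x}p]$, which is zero by (1).

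For each signature listed in Lemma 3 and each $0/1$ function on $K_x$, solve the linear system for a labeling $\xi$ with these data. If there is a solution, put $\Theta(\xi)$ into $\Sigma$. Doing this for all $x$ takes polynomial time.

Now fix $C\subseteq W$. We build a hierarchy on each nonempty $E_x$, from the leaves of the decomposition upwards. Each item has a hierarchy, trivially or by induction. Joining the items of a clique $K$ in their order gives a hierarchy on $E_{x,K}$. Substitute these hierarchies for the clique cells in the hierarchy of Lemma 3, and prune all other leaves. By (1) and (2), every member has its class in $\Sigma$. At the root we obtain the required hierarchy on $E$. □

*Proof of Theorem 1* If $s$ and $t$ lie in different components of the underlying graph, then $\mathcal D(G,c,b)=\mathbb R_+^A$ and there is nothing to prove. Otherwise apply Proposition 1, and fix an $s-t$ path in $U$. Let the $c^h$-cost of a dart $(u,v)$ be the total $c^h$-cost of the arcs of $G$ from $u$ to $v$.

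For a multiset $Y$ of darts, let $y(u,v)$ be the multiplicity of $(u,v)$ minus that of $(v,u)$. The *state* of $Y$ is
$$\big([y],\ \ell,\ |Y|,\ c^1(Y),\dots,c^{k-1}(Y)\big),$$
where $\ell$ is the sum of $y$ along the fixed path. States add under union of multisets.

Call an integer tuple of this form, with a class as its first entry, *admissible* if the class is in $\Sigma$, $|\ell|\le|W|$, the cardinality is between $1$ and $|E|$, and the $h$th cost is between $0$ and $b_h$ for all $h<k$. There are $|G|^{O(1)}B$ admissible states. Consider the following rewriting rules on them.

- A start symbol may be replaced by any admissible state with class $0$ and $\ell=1$.
- A state may be replaced by two admissible states whose sum it is.
- A state may be replaced by a dart having that state.

There are $|G|^{O(1)}B^2$ rules. The cardinality entry decreases under the second kind of rule, so derivations are finite. A complete derivation yields a multiset of darts.

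*Every derived multiset contains the darts of $\delta^+(C)$ for some feasible cut $C$.* Its class is zero, so $y=\nabla p$ for some $p$. Since $\ell=1$, we have $p_s-p_t=1$. Thus $C=\{v\in V:p_v\ge p_s\}$ is an $s-t$ cut. An arc $(u,v)$ leaving $C$ has $y(u,v)>0$, so its dart occurs in the multiset. Costs are nonnegative, so $C$ is feasible.

*For every feasible cut $C$, the set of darts leaving $C$ in $U$ can be derived.* Take the hierarchy of Proposition 1 and prune the edges that do not cross $C$. Each member gives a subset of the darts leaving $C$, and the state of this subset is admissible. The whole set has class $0$ and $\ell=1$. The hierarchy is therefore a derivation.

An optimal cut is now found by computing a derivation of minimum $c^k$-cost for each state, in order of increasing cardinality.

For the formulation we follow [14]. Introduce a variable $x_\rho\ge0$ for each rule $\rho$. Let $m_{\rho\sigma}$ be the number of occurrences of the state $\sigma$ on the right-hand side of $\rho$. Impose
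$$\sum_{\rho\text{ rewrites the start symbol}}x_\rho=1,\qquad \sum_{\rho\text{ rewrites }\sigma}x_\rho=\sum_\rho m_{\rho\sigma}x_\rho\quad\text{for all admissible }\sigma. \tag{3}$$
For each arc $a$, impose $d_a\ge0$, and also $d_a\ge x_\rho$ if $\rho$ is the rule producing the dart of $a$.

The rule counts of a derivation satisfy (3). Hence the projection onto $d$ contains $\mathcal D(G,c,b)$.

Conversely, take a solution $(x,d)$. Generate a random derivation by rewriting each symbol with probabilities proportional to the variables of its rules. By (3), every symbol reached has a rule with positive value. Induction on decreasing cardinality shows that rule $\rho$ is used $x_\rho$ times in expectation. Each outcome contains the darts of a feasible cut $C$. Therefore $d\ge\mathbb E[d^C]$, and $d\in\mathcal D(G,c,b)$. □

We turn to consequences of Theorem 1.

**Corollary 1** *Fix an apex graph $H$ and the number $k$ of criteria. For feasible $H$-minor-free instances and $0<\varepsilon\le1$, the following can be found in time polynomial in the input length and $1/\varepsilon$:*

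*(i) a cut $C$ with $c^k(C)\le\mathrm{OPT}$ and $c^h(C)\le(1+\varepsilon)b_h$ for all $h<k$;*

*(ii) if $k=2$, a feasible cut $C$ with $c^2(C)\le(1+\varepsilon)\mathrm{OPT}$.*

*Proof* Let $m=|A|$. For each $b_h>0$, replace $c^h_a$ by $\lfloor mc^h_a/(\varepsilon b_h)\rfloor$ and $b_h$ by $\lfloor m/\varepsilon\rfloor$. Feasible cuts stay feasible, and every newly feasible cut has original cost at most $(1+\varepsilon)b_h$. Theorem 1 gives (i). This argument also works for rational bounds.

For (ii), exchange the two criteria. Apply (i) with the bound $\beta$ on $c^2$, for $\beta=0$ and for all powers of $1+\varepsilon$ up to $2c^2(A)$. Among the cuts found with $c^1(C)\le b_1$, return one of least $c^2$-cost. Some $\beta$ lies between $\mathrm{OPT}$ and $(1+\varepsilon)\mathrm{OPT}$. Its cut satisfies $c^1(C)\le b_1$ and $c^2(C)\le(1+\varepsilon)^2\mathrm{OPT}$. It remains to rescale $\varepsilon$. □

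**Corollary 2** *On networks excluding a fixed apex minor, flow interdiction has an FPTAS. It is also solvable exactly in time polynomial in the input length and the value of the budget.*

*Proof* Replace each arc by a path of two arcs. Give the first the costs (removal cost, $0$) and the second the costs ($0$, capacity). By the max-flow min-cut theorem, the resulting BMCP is equivalent to the interdiction problem: one removes the arcs whose first half is cut. By enlarging $H$, we may assume that it has minimum degree at least three. The subdivided graph is then still $H$-minor-free. □

## 3 Complexity of the problem on apex graphs

We now show that a single apex node destroys both the formulation and the algorithms.

**Theorem 2** *The following hold for instances with $k=2$ in which $G-t$ is planar.*

*(i) There are such instances with arbitrarily many nodes $n$ and $b_1\le n$ for which every extended formulation of $\mathcal D(G,c,b)$ has size $n^{\Omega(\sqrt{\log n})}$.*

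*(ii) With costs written in binary, the BMCP is W[1]-hard with parameter $b_1$.*

*(iii) Unless FPT = W[1], no algorithm finds a feasible $(1+\varepsilon)$-approximate cut in time $f(\varepsilon)$ times a polynomial in the input length, for any computable $f$.*

*Proof* Fix integers $\kappa,N\ge2$ and put $\nu=N^2$. We use the row and column encoding of the grid tiling problem [5]. There are variables $x_{ij}$, for $i,j\in[\kappa]$, with values in $[N]^2$. The *constraints* say that $x_{ij}$ and $x_{i,j+1}$ have the same first coordinate, and that $x_{ij}$ and $x_{i+1,j}$ have the same second coordinate. The solutions are exactly the assignments $x_{ij}=(\alpha_i,\beta_j)$ with $\alpha,\beta\in[N]^\kappa$. Number the $\nu$ values from $1$ to $\nu$.

*Variable gadgets.* The gadget of a variable is a $\nu\times\nu$ grid with nodes $u(r,r')$. Every edge is directed toward its end with larger $|r-r'|$. For each value $a$, add a pendant node, called a *token*, with an arc to $u(a,a)$. Within the grid, this token reaches exactly the nodes with $\min(r,r')\le a\le\max(r,r')$.

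Call the corners $u(1,\nu)$ and $u(\nu,1)$ the *poles*. Every token reaches both poles. Each of the four sides $\sigma$ of the grid is a directed path ending at a pole. Counting from that pole, the token of $a$ reaches exactly the first $\lambda_\sigma(a)$ nodes of $\sigma$. Depending on the side, $\lambda_\sigma(a)$ is $a$ or $\nu+1-a$, so $\lambda_\sigma$ is a bijection.

Associate $x_{ij}$ with the unit square $[i-1,i]\times[j-1,j]$. Call a lattice point *even* if its coordinates have even sum. Draw the gadget as a rhombus inside the square. Its poles are at the two even corners, and its other two corners are halfway between the center and the odd corners. Identify poles drawn at the same point, and let $s$ be the pole at $(0,0)$.

*Constraint gadgets.* Between two neighboring rhombi there is an empty wedge. It is bounded by two sides $\sigma,\sigma'$ that start at a common pole. In this wedge draw a $\nu\times\nu$ grid with nodes $w(r,r')$, with every edge directed toward the smaller index. Identify $w(r,1)$ with the $r$th node of $\sigma$, and $w(1,r')$ with the $r'$th node of $\sigma'$. The arcs along these sides coincide.

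For each pair of values $(a,a')$ satisfying the constraint, add a pendant token with an arc to $w(\lambda_\sigma(a),\lambda_{\sigma'}(a'))$. We say that this token *specifies* the position $\lambda_\sigma(a)$ on $\sigma$ and the position $\lambda_{\sigma'}(a')$ on $\sigma'$. Likewise, the variable token of $a$ specifies $\lambda_\sigma(a)$ on each side $\sigma$ of its gadget.

Let $P$ be the resulting planar digraph. Let $T_1,\dots,T_q$ be the token sets of the gadgets, listing first the variables row by row and then the constraints. We have $q\le3\kappa^2$. Each $T_i$ has a pole $z_i$ that is reachable from all its tokens, such that $z_1=s$ and, for $i>1$, the pole $z_i$ is also reachable from all tokens of some earlier set. Indeed, every gadget but the first shares a pole with an earlier variable gadget.

The graph $G$ consists of $P$, the reverse of every arc of $P$, and an arc $(v,t)$ for every node $v$ of $P$. Thus $G-t$ is planar. Put
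$$c^1_{\tau t}=2^{q-i}\quad\text{for }\tau\in T_i,\qquad b_1=2^q-1,$$
and let $c^1$ be zero on all other arcs.

We define functions $f_0,\dots,f_{q+1}$ of a cut $C$, each of which is a nonnegative arc cost function.

- $f_0$ counts the arcs of $P$ that leave $C$.
- For $1\le i\le q$, fix a path in $P$ from each $\tau\in T_i$ to $z_i$. The function $f_i$ counts, with multiplicity, the reversed arcs of these paths that leave $C$. If $f_0(C)=0$, then $\mathbf 1_C$ is nondecreasing along each path, so
$$f_i(C)=\sum_{\tau\in T_i}\big(\mathbf 1_C(z_i)-\mathbf 1_C(\tau)\big). \tag{4}$$
- $f_{q+1}$ is a sum over the sides $\sigma$ shared by a variable gadget and a constraint gadget. The term of $\sigma$ is $2|C\cap\sigma|$, plus $\nu+1-\ell$ for each token in $C$ of either gadget, where $\ell$ is the position it specifies on $\sigma$. These costs are placed on the arcs into $t$.

**Claim 2** *Every feasible cut that lexicographically minimizes $(f_0,\dots,f_{q+1})$ contains exactly one token from each $T_i$, and its variable tokens form a solution. Every solution arises in this way. The minimum is $f_0=0$, $f_i=|T_i|-1$ for $1\le i\le q$, and $2\nu+2$ in each term of $f_{q+1}$.*

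*Proof of Claim 2:* Given a solution, select its token in every gadget. Take these tokens and the nodes that each reaches inside its own gadget. These node sets agree wherever gadgets overlap, so no arc of $P$ leaves their union $C$. The set $C$ contains all poles and has $c^1(C)=b_1$. It meets each shared side in exactly $\ell$ nodes, where $\ell$ is the position specified by both tokens. Hence $C$ attains the stated values.

Now let $C$ be a feasible cut that is lexicographically at least as good. Then $f_0(C)=0$. Suppose that $C$ contains exactly one token from each of $T_1,\dots,T_{i-1}$. Then $z_i\in C$. The remaining budget is $2^{q-i+1}-1$, so $C$ contains at most one token of $T_i$. By (4), $f_i(C)\ge|T_i|-1$, with equality only if $C$ contains exactly one. By induction, $C$ contains exactly one token from every set.

Suppose that its two tokens at a shared side specify the positions $\ell$ and $\ell'$. Since no arc of $P$ leaves $C$, the term of that side is at least
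$$2\max(\ell,\ell')+2\nu+2-\ell-\ell'=2\nu+2+|\ell-\ell'|.$$
Thus $\ell=\ell'$ on all shared sides. Since the maps $\lambda_\sigma$ are bijections, all constraints hold. □

Choose an integer $\Lambda$, polynomial in $\kappa$ and $N$, that exceeds $\kappa^2\nu$ and all values of the $f_i$. Set
$$\tilde c=\sum_{i=0}^{q+1}\Lambda^{q+2-i}f_i .$$
This cost function has polynomial encoding length. Its feasible minimizers are the cuts of Claim 2. Let $\mu$ be the minimum value, which the claim gives explicitly. All values of $\tilde c$ are multiples of $\Lambda$.

*Proof of (i).* Take $N=2^r$ and identify $[N]$ with $\{0,1\}^r$. The minimizers of $\tilde c$ form a face of $\mathcal D(G,c,b)$. Every arc from a token to $t$ has positive $\tilde c$-cost, so the recession directions of this face vanish on these arcs. Project the face onto the coordinates $d_{ij\alpha\beta}$ of the arcs $(\tau,t)$, where $\tau$ is the token of the value $(\alpha,\beta)$ of $x_{ij}$. By Claim 2, the image is the convex hull of the incidence vectors of the solutions.

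Pass to the face of this polytope on which $d_{ii\alpha\beta}=0$ whenever $\alpha\ne\beta$. Apply the linear map whose $(i,j)$ block is the $r\times r$ matrix $\sum_{\alpha,\beta}d_{ij\alpha\beta}\,\alpha\beta^{\mathsf T}$. The image is the correlation polytope
$$\operatorname{conv}\{yy^{\mathsf T}:y\in\{0,1\}^{\kappa r}\}.$$
Every extended formulation of this polytope has size at least $1.5^{\kappa r}$ (Kaibel and Weltge [12], sharpening [10]). Taking faces and linear images does not increase the size needed, so the same bound holds for $\mathcal D(G,c,b)$.

With $r=\kappa^2$, we have $n=\Theta(\kappa^2\nu^2)=2^{\Theta(\kappa^2)}$ and $b_1<2^{3\kappa^2}\le n$. The lower bound is $1.5^{\kappa^3}=n^{\Omega(\sqrt{\log n})}$.

*Proof of (ii).* Deciding whether a graph on $[N]$ has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ [5]. Given such a graph, call the token of the value $(\alpha,\beta)$ of $x_{ij}$ *forbidden* if $i=j$ and $\alpha\ne\beta$, or if $i\ne j$ and $\alpha\beta$ is not an edge. Obtain $c^2$ from $\tilde c$ by adding $1$ on the arc $(\tau,t)$ for each forbidden token $\tau$.

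By Claim 2, a feasible cut of cost at most $\mu$ exists if and only if some solution avoids all forbidden tokens. This happens exactly when the graph has a clique of size $\kappa$. The construction takes polynomial time, and $b_1$ depends only on $\kappa$.

*Proof of (iii).* In the instance of (ii), exchange the criteria: minimize $c^1$ subject to $c^2\le\mu$. This problem is feasible, since $V\setminus\{t\}$ has $f_0=f_1=0$. Its optimum is at most $b_1$ if and only if the clique exists. Costs are integers, so an approximation with $\varepsilon=1/(b_1+1)$ decides this question. Since $\varepsilon$ depends only on $\kappa$, the assumed algorithm would give FPT = W[1]. □

A minor-closed class either excludes an apex graph or contains all of them. Theorems 1 and 2 and Corollary 1 therefore prove the equivalences of Section 1.2. The construction also applies to two related problems.

**Corollary 3** *Assume FPT $\ne$ W[1], and let all numbers be written in binary.*

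*(i) Directed flow interdiction on a minor-closed class has an FPTAS if and only if the class excludes an apex graph. The same holds for exact algorithms running in time polynomial in the input length and the value of the budget.*

*(ii) No polynomial-time algorithm decides whether a planar digraph has an $s-t$ cut of at most a given cost and with at most a given number of nodes.*

Part (ii) concerns the directed versions of the minimum size bounded cut problem [11] and of the minimum $b$-size $s-t$ cut problem [19].

*Proof* (i) One direction is Corollary 2. For the other, follow [4] and replace each arc $a$ of a BMCP instance by two parallel arcs. The first has removal cost $c^1_a$ and prohibitively large capacity. The second has removal cost $b_1+1$ and capacity $c^2_a$. This preserves the underlying graph, the budget and the optimum, so Theorem 2 applies.

(ii) Take the instance of Theorem 2(ii) and put $n_0=|V(P)|+1$. Replace each arc $(v,t)$ by an arc of the same $c^2$-cost to a new node $v'$, leaving $t$ isolated. Attach $n_0(b_1+1)$ new leaves to each $v'$, and $n_02^{q-i}$ new leaves to each token of $T_i$. Use arcs of cost $\mu+1$ directed toward the leaves. The graph is planar.

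A cut of cost at most $\mu$ with fewer than $n_0(b_1+1)$ nodes contains no $v'$, and its tokens respect the budget $b_1$. Conversely, a feasible cut of $G$ of cost at most $\mu$, together with the leaves of its tokens, is such a cut. The new graph has size polynomial in $N$ and $2^{\kappa^2}$, so this is a parameterized reduction from the clique problem. □

## 4 Conclusion

Among minor-closed classes, apex graphs are exactly the obstruction to a pseudo-polynomial linear description of the BMCP on digraphs. Unless FPT = W[1], they are also exactly the obstruction to an algorithm polynomial in the budgets, and to an FPTAS for one budget.

Our lower bounds do not settle the problem on apex graphs when the graph is undirected, or when all costs are written in unary. It would also be useful to know how small the exponent in Theorem 1 can be made, and to describe the inequalities that the formulation induces in the space of the arc variables.

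## References

1. Aissi, H., Mahjoub, A.R.: On the minimum $s-t$ cut problem with budget constraints. Math. Program. **203**, 421–442 (2024)
2. Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M.T., Weltge, S., Yuditsky, Y.: Integer programs with nearly totally unimodular matrices: the cographic case. *Proceedings of SODA* (2025)
3. Chambers, E.W., Erickson, J., Nayyeri, A.: Homology flows, cohomology cuts. SIAM J. Comput. **41**(6), 1605–1634 (2012)
4. Chestnut, S.R., Zenklusen, R.: Hardness and approximation for network flow interdiction. Networks **69**(4), 378–387 (2017)
5. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: *Parameterized Algorithms*. Springer (2015)
6. Demaine, E.D., Hajiaghayi, M., Kawarabayashi, K.: Approximation algorithms via structural results for apex-minor-free graphs. *Proceedings of ICALP*, 316–327 (2009)
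7. Dujmović, V., Morin, P., Wood, D.R.: Layered separators in minor-closed graph classes with applications. J. Comb. Theory Ser. B **127**, 111–147 (2017)
8. Dvořák, Z., Thomas, R.: List-coloring apex-minor-free graphs. arXiv:1401.1399 (2014)
9. Eppstein, D.: Diameter and treewidth in minor-closed graph families. Algorithmica **27**, 275–291 (2000)
10. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), Article 17 (2015)
11. Hayrapetyan, A., Kempe, D., Pál, M., Svitkina, Z.: Unbalanced graph cuts. *Proceedings of ESA*, 191–202 (2005)
12. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
13. Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Flow-augmentation I: Directed graphs. arXiv:2111.03450 (2021)
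14. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. **38**(1), 127–138 (1990)
15. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*, 86–92 (2000)
16. Patel, V.: Determining edge expansion and other connectivity measures of graphs of bounded genus. SIAM J. Comput. **42**(3), 1113–1131 (2013)
17. Phillips, C.A.: The network inhibition problem. *Proceedings of STOC*, 776–785 (1993)
18. Zenklusen, R.: Network flow interdiction on planar graphs. Discrete Appl. Math. **158**(13), 1441–1455 (2010)
19. Zhang, P.: A new approximation algorithm for the unbalanced Min $s-t$ Cut problem. Theor. Comput. Sci. **609**, 658–665 (2016)
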